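\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,algpseudocode,algorithm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{question}{\bf Question}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{How Far Short and Wide Paths Are from a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortest paths from one node of a network fit in a spanning tree. Short and wide paths, which minimize the number of hops times the largest edge weight, need not. We determine the size of this failure. In an undirected network with $n$ nodes, keeping all such distances from one source within a factor $1+\eps$ takes, in the worst case, $\Theta(\min\{n^{3/2},n/\eps\})$ more edges than a spanning tree has. This holds for all $0\le\eps\le n/2-2$, with arbitrary positive weights and no logarithmic factors. For exact distances from $q$ sources, the worst case is $\Theta(q^{1/2}n^{3/2})$ edges.

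The lower bounds come from explicit networks, and they limit how far the label-based algorithms of Marla et al.\ can be improved. Any representation of optimal paths from one source needs $\Omega(n^{3/2})$ bits in the worst case. For each fixed number $W$ of distinct weights, their bound of $W$ labels per node is asymptotically exact, even if all labels that no optimal path uses are discarded. Directed networks behave differently: for any fixed approximation factor, they can need $\Omega(n\log n)$ edges.
\end{abstract}

\section{Introduction}
Routing from a single source is usually organized around a tree. However dense a network is, $n-1$ of its edges carry shortest paths from the source to all other nodes, and the same is true of widest paths \cite{Hu1961}. One predecessor per node then describes every route.

Marla, Varshney, Shah, Prakash, and Gale \cite{Marla2019} study flow that is pipelined along a single route. The cost of a route is its number of hops times its largest edge weight, and the least cost is called the \emph{bottleneck distance}. They show by a small example that the optimal routes from one source need not form a tree. Their one-to-all algorithm therefore keeps every non-dominated pair of hop count and largest weight, which can mean $W$ labels per node when there are $W$ distinct weights. The same obstruction is known for shortest-widest routing \cite{WangC1996,Sobrinho2002}. These observations put the number of edges needed somewhere between $n$ and $\min\{nW,n^2\}$. Since each destination needs only one path in the end, one might hope that most labels are superfluous. This raises three questions.

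\begin{question}
How many edges are needed to carry short and wide paths from one source, or from several, to all nodes?
\end{question}
\begin{question}
How much is saved by accepting paths that are only approximately optimal?
\end{question}
\begin{question}
Can the paths be stored much more compactly, by pruning labels or by any other means?
\end{question}

We answer these questions for undirected networks with arbitrary positive weights. For one source and approximation factor $1+\eps$, the worst-case number of edges is
\begin{equation}
n-1+\Theta\left(\min\left\{n^{3/2},\,n/\eps\right\}\right),\qquad 0\le\eps\le n/2-2,
\end{equation}
with absolute constants (Theorem~\ref{thm:main}). This covers exact paths at one end. At the other end it reaches, within a factor of about two, the point where a tree always suffices. For exact paths from $q$ sources the answer is $\Theta(q^{1/2}n^{3/2})$ (Theorem~\ref{thm:multi}). The exact one-source lower bound holds with all weights within a factor of two of each other. The approximate lower bound uses widely separated weights.

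For $\eps\le1/7$, the one-source lower bound also holds for the number of bits in any representation of the paths (Theorem~\ref{thm:bits}). For fixed $W$, exact paths can require $(W-o(1))n$ labels (Proposition~\ref{prop:W}). All these bounds are unconditional. They concern the size of a solution, and do not settle the time needed to compute distances.

The closest earlier work is on distance preservers. Coppersmith and Elkin \cite{CoppersmithE2006} showed that ordinary distances between $p$ pairs can be preserved with $O(n\sqrt p)$ edges. In undirected unweighted graphs this is not tight: $O(n^{4/3})$ edges suffice for $n$ pairs \cite{BodwinW2016}, and there has been further recent progress for fewer pairs \cite{ChenCTY2026}. For bottleneck distance we find that $n\sqrt p$ is tight at $p=n$, even when all pairs share a source. Parter and Peleg \cite{ParterP2013} obtained the order $q^{1/2}n^{3/2}$ for breadth-first search structures that tolerate one failure. Their lower bound makes each destination use many incoming edges, one per failure. That is not available here, where a source needs only one path to each destination. Approximate single-source structures are known with $O(n\eps^{-2}\log n)$ edges under one failure, or $O(n\eps^{-3})$ under one edge failure in unweighted graphs \cite{BiloGLP2014}, and with $O(n\log^4n/\log(1+\eps))$ edges for temporal paths \cite{BiloDGLR2022}. For bottleneck distance, rounding the weights gives a bound that grows with the logarithm of their range. We know of no earlier subquadratic bound that is independent of the weights.

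Our upper bound builds on the distance scales of Elkin and Peleg \cite{ElkinP2004} and the path buying of Baswana et al.\ \cite{BaswanaKMP2010}, which have been used together before \cite{AbboudBP2016}. It also uses Knudsen's analysis by potential functions \cite{Knudsen2014} and the idea of buying a suffix of a path \cite{BiloGLP2014}. The new ingredient is one potential, built from ball sizes and source distances, that has total value $O(n/\eps)$ and serves all weight thresholds. Our lower bounds use two known devices: a path whose attachment point moves toward the source \cite{RodittyZ2011,ParterP2013}, and lines ordered by slope \cite{CoppersmithE2006,BodwinHT2022}. Lines in a planar grid lead to the exponent $4/3$. We reach $3/2$ with arithmetic progressions in one dimension, where later progressions are shortcuts for earlier ones.

\section{Subnetworks for Pipelined Flow}
A \emph{network} is a connected, simple, undirected graph $G=(V,E)$ with $n$ nodes and positive edge weights. Weights are inverse capacities, so a wide path is one whose largest weight is small. All subgraphs have node set $V$.

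\subsection{Distance and Excess}
For a graph $H$, let $d_H(u,v)$ be the least number of hops from $u$ to $v$, or $\infty$ if there is no path. A path attaining it is a \emph{geodesic}. Let $\B_H(u,r)=\{v:d_H(u,v)\le r\}$, and let $H_\theta$ consist of the edges of $H$ with weight at most $\theta$.

\begin{definition}[\cite{Marla2019}]
The \emph{cost} of a path is its number of hops times its largest weight. The \emph{bottleneck distance} $d_B(s,t;H)$ is the least cost of a path from $s$ to $t$ in $H$. Equivalently,
\begin{equation}\label{eq:threshold}
d_B(s,t;H)=\min_{\theta>0}\ \theta\, d_{H_\theta}(s,t).
\end{equation}
\end{definition}

\begin{definition}
A subgraph $H$ is an \emph{$\eps$-preserver} for the source $s$ if $d_B(s,t;H)\le(1+\eps)d_B(s,t;G)$ for all $t$. It is a \emph{strong} $\eps$-preserver if $d_{H_\theta}(s,t)\le(1+\eps)d_{G_\theta}(s,t)$ for all $t$ and $\theta$.
\end{definition}

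By \eqref{eq:threshold}, a strong $\eps$-preserver is an $\eps$-preserver. It approximates the hop count of every non-dominated label with no loss of width.

\begin{definition}
The \emph{excess} of a preserver is its number of edges minus $n-1$. Let $X(n,\eps)$ be the maximum, over $n$-node networks and sources, of the least excess of an $\eps$-preserver.
\end{definition}

\begin{remark}\label{rem:glue}
Suppose several networks are joined by identifying their sources. A simple path from the source stays in one of them, so their least excesses add. In particular, a network can be padded with leaves at the source without changing its least excess.
\end{remark}

\subsection{Failure of Spanning Trees}
The paths of a minimum spanning tree minimize the largest weight \cite{Hu1961} and have at most $n-1$ hops. Hence $X(n,\eps)=0$ for $\eps\ge n-2$. A quantitative form of the counterexample in \cite{Marla2019} shows that trees cannot do much better.

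\begin{proposition}\label{prop:cycle}
For all $\eps\ge0$, we have $X(n,\eps)\ge\lfloor (n-1)/(2\eps+3)\rfloor$.
\end{proposition}
\begin{proof}
Let $\ell=\lfloor2\eps\rfloor+2$. Join $s$ to $v$ by a path of $\ell$ edges of weight $1/\ell^2$, and also by one edge of weight $1$. Attach a leaf $t$ to $v$ with weight $1$. Deleting an edge of the path raises the bottleneck distance to $v$ from $1/\ell$ to $1$. Deleting $sv$ raises the bottleneck distance to $t$ from $2$ to $\ell+1$. Both ratios exceed $1+\eps$, so the least excess is $1$. There are $\ell+1\le2\eps+3$ nodes besides $s$. Now apply Remark~\ref{rem:glue}.
\end{proof}

\section{Algorithms for Building Sparse Preservers}
This section gives the upper bounds, for exact distances, small $\eps$, and large $\eps$ in turn.

\subsection{Exact Preservers}
\begin{proposition}\label{prop:exact}
For any $p$ pairs of nodes in a network, some subgraph with at most $n\sqrt{3p}$ edges preserves their bottleneck distances.
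\end{proposition}
\begin{proof}
Let $\theta_j$ attain \eqref{eq:threshold} for pair $j$, and number the pairs so that $\theta_1\le\dots\le\theta_p$. Let $P_j$ be a geodesic for pair $j$ in $G_{\theta_j}$, and let $H^j=P_1\cup\dots\cup P_j$. Then $H^p$ preserves the required distances.

Since $H^j\subseteq G_{\theta_j}$, the path $P_j$ is a geodesic of $H^j$. Each node thus has at most three $H^j$-neighbors on $P_j$, so the $H^j$-degrees along $P_j$ sum to at most $3n$. Adding $P_j$ raises each of these degrees by at most two, and $d^2-(d-2)^2\le4d$. The sum of squared degrees therefore rises by at most $12n$. By the Cauchy--Schwarz inequality, $(2|E(H^p)|)^2\le12n^2p$.
\end{proof}

\subsection{One-to-All Approximate Preserver Algorithm}
Fix a source $s$ and $0<\eps\le1$. Put $\kappa=\lceil800/\eps\rceil$, $L_0=1$, and $\delta_0=0$. For $i\ge0$ define
\[
L_{i+1}=2^i\kappa L_i,\qquad b_i=8^i\kappa L_i,\qquad
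\delta_{i+1}=\delta_i+\frac{44L_i}{L_{i+1}},\qquad \lambda_i=(1+\delta_i)L_i.
\]
Here $L_i$ is a distance scale, $b_i$ is the size of a large ball at that scale, and $\lambda_i$ is the length we allow for a detour. Note that $\delta_i\le88/\kappa\le\eps/4$.

Write $x_+=\max\{x,0\}$. The \emph{potential} of a subgraph $H$ is $U=\Phi_*+\Psi_*+\sum_{i\ge0}(\Phi_i+\Psi_i)$, where
\begin{align*}
\Phi_*(H)&=\sum_{v}(\kappa-\deg_Hv)_+,\\
\Phi_i(H)&=\frac{16}{b_i^2}\sum_{v}\ \sum_{r=0}^{5L_{i+1}-1}\bigl(2b_{i+1}-|\B_H(v,r)|\bigr)_+,\\
\Psi_*(H)&=\sum_{v}\min\{d_H(s,v),\kappa+1\},\\
\Psi_i(H)&=\frac{1}{8^i\sqrt{L_i}}\sum_{v}\sqrt{\min\{d_H(s,v),2L_{i+2}\}}.
\end{align*}
Every summand is nonnegative, and none increases when edges are added. Substituting the parameters gives $\Phi_i\le1280\cdot2^{-i}\kappa n$ and $\Psi_i\le2\cdot4^{-i}\kappa n$. Hence
\begin{equation}\label{eq:budget}
0\le U(H)\le2600\,\kappa n.
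\end{equation}

\begin{definition}
Let $H\subseteq F$. A nonempty set $A\subseteq E(F)\setminus E(H)$ is \emph{profitable} if $U(H)-U(H+A)\ge|A|$. If there is no such set, $H$ is \emph{stable} in $F$.
\end{definition}

Algorithm~\ref{alg:main} makes $H$ stable at one threshold after another. The potential does not depend on the threshold, so the budget \eqref{eq:budget} pays for all of them.

\begin{algorithm}
\caption{One-to-All Approximate Preserver}\label{alg:main}
\begin{algorithmic}[1]
\State $H\gets(V,\emptyset)$
\For{each edge weight $\theta$, in increasing order}
\While{there is a profitable set $A\subseteq E(G_\theta)\setminus E(H)$}
\State $H\gets H+A$
\EndWhile
\EndFor
\State \Return $H$
\end{algorithmic}
\end{algorithm}

For the next three lemmas, fix graphs $H\subseteq F$.

\begin{definition}
A node $u$ is \emph{$i$-heavy} if $|\B_H(u,7L_i)|\ge b_i$, and \emph{$i$-light} otherwise. Consider a geodesic of $F$ with $\ell\ge1$ hops, and let $N=\lceil\ell/L_i\rceil$. Its \emph{level-$i$ checkpoints} are $x_0,\dots,x_N$, where $x_j$ is $jL_i$ hops from the start for $j<N$, and $x_N$ is the end. \emph{Segment $j$} is the part from $x_{j-1}$ to $x_j$. It is \emph{bad} if $d_H(x_{j-1},x_j)>\lambda_i$.
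\end{definition}

\begin{lemma}\label{lem:overlap}
For any $h$ level-$i$ checkpoints of one geodesic that are all $i$-heavy, the union of their balls $\B_H(x_j,7L_i)$ has at least $hb_i/16$ nodes.
\end{lemma}
\begin{proof}
If $y\in\B_H(x_j,7L_i)$, then $|d_F(x_0,x_j)-d_F(x_0,y)|\le7L_i$. For a given $y$ this holds for at most $15$ indices $j<N$. So $y$ is in at most $16$ of the balls.
\end{proof}

\begin{lemma}\label{lem:light}
Let $H$ be stable in $F$. If $u$ is $i$-light and $d_F(u,v)\le L_i$, then $d_H(u,v)\le\lambda_i$. In particular, both ends of a bad level-$i$ segment are $i$-heavy.
\end{lemma}
\begin{proof}
We use induction on $i$. A $0$-light node has degree less than $\kappa$ in $H$. Adding a missing edge at that node would lower $\Phi_*$ by at least $1$, so all its edges in $F$ are in $H$. This proves the case $i=0$.

Assume the lemma for $i$. Write $L,b,\lambda$ for $L_i,b_i,\lambda_i$ and $L',b'$ for $L_{i+1},b_{i+1}$. Suppose that $u$ is $(i+1)$-light, $d_F(u,v)\le L'$, and $d_H(u,v)>\lambda_{i+1}$. Take the level-$i$ checkpoints of a geodesic of $F$ from $u$ to $v$. Since $NL\le L'$ and $L'\ge800L$,
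\begin{equation}\label{eq:slack}
d_H(u,v)>N\lambda+44L,\qquad N\lambda+15L\le2L'.
\end{equation}
The number $h$ of bad segments is therefore positive. Let $H'$ be $H$ together with all bad segments. This adds at least one edge and at most $hL\le L'$ edges, and $d_{H'}(x_j,x_{j'})\le|j-j'|\lambda$ for all $j,j'$. We show that $\Phi_i$ falls by at least $hL$, contradicting stability.

Let $x_a$ be the start of the first bad segment and $x_z$ the end of the last. Then $d_H(u,x_a)\le a\lambda$ and $d_H(x_z,v)\le(N-z)\lambda$, so
\[
d_H(x_a,x_z)>(z-a)\lambda+44L.
\]
Both nodes are $i$-heavy, and their balls of radius $7L$ in $H$ are disjoint. Choose distinct nodes $p_1,\dots,p_b\in\B_H(x_a,7L)$ and $p'_1,\dots,p'_b\in\B_H(x_z,7L)$. Let $Y$ be the union of $\B_H(x_j,7L)$ over the bad segments $j$. Lemma~\ref{lem:overlap} gives $|Y|\ge hb/16$. For $y\in Y$ and $1\le m\le b$, the triangle inequality gives
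\begin{align*}
d_H(p_m,y)+d_H(p'_m,y)&>(z-a)\lambda+30L,\\
d_{H'}(p_m,y)+d_{H'}(p'_m,y)&\le(z-a)\lambda+28L.
\end{align*}
So some $p\in\{p_m,p'_m\}$ has $d_H(p,y)>d_{H'}(p,y)+L$. Also $d_{H'}(p,y)\le N\lambda+14L\le2L'-L$. Thus $y\in\B_{H'}(p,r)\setminus\B_H(p,r)$ for at least $L$ integers $r\le2L'$. In all there are at least $bL|Y|\ge b^2hL/16$ such triples $(p,r,y)$.

If all $2b$ chosen nodes satisfy $|\B_{H'}(p,2L')|\le2b'$, each triple lowers the double sum in $\Phi_i$ by one. Then $\Phi_i$ falls by at least $hL$.

Otherwise some chosen node $p^*$ has $|\B_{H'}(p^*,2L')|>2b'$. By \eqref{eq:slack}, each $p_m$ satisfies $d_{H'}(p_m,p^*)\le2L'$ and $d_H(u,p_m)\le2L'$. For $4L'\le r<5L'$ it follows that
\[
|\B_{H'}(p_m,r)|>2b',\qquad |\B_H(p_m,r)|\le|\B_H(u,7L')|<b'.
\]
The double sum falls by at least $bL'b'\ge b^2hL$, which again suffices.
\end{proof}

\begin{lemma}\label{lem:source}
If $H$ is stable in $F$, then $d_H(s,t)\le(1+\eps)d_F(s,t)$ for all $t$.
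\end{lemma}
\begin{proof}
Distances $d_F(s,t)\le\kappa$ are preserved exactly. If not, take a counterexample $t$ nearest to $s$ in $F$. The last edge of a geodesic of $F$ to $t$ is missing from $H$, and adding it lowers $\Psi_*$ by at least $1$.

Now let $\ell=d_F(s,t)$ be finite and greater than $\kappa=L_1$. Choose $i\ge0$ with $L_{i+1}<\ell\le L_{i+2}$, and write $L=L_i$ and $\lambda=\lambda_i$. Take the level-$i$ checkpoints of a geodesic of $F$ from $s$ to $t$. Put $D=NL$ and $\Delta=\eps D/8$. Then
\[
D\le L_{i+2},\qquad D\le(1+1/\kappa)\ell,\qquad \Delta\ge100L.
\]
Let $e_j=d_H(s,x_j)-j\lambda$, which may be infinite. If $e_N\le2\Delta$, then $d_H(s,t)\le(1+\eps/2)D\le(1+\eps)\ell$, as required.

Suppose $e_N>2\Delta$. For $m=0,1,2$, let $j_m$ be the largest index with $e_{j_m}\le m\Delta$. It exists because $e_0=0$. Let $h_m$ count the bad segments $j>j_m$. Segment $j_2+1$ is bad, since $e_{j_2+1}>e_{j_2}$. Hence $N\ge h_0\ge h_1\ge h_2\ge1$, and we can fix $m\in\{0,1\}$ with
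\[
h_{m+1}\ge h_m/\sqrt N.
\]
Let $H'$ be $H$ together with the bad segments $j>j_m$. This adds at least one edge and at most $h_mL$ edges.

Consider a bad segment $j>j_{m+1}$ and a node $y\in\B_H(x_j,7L)$. With $\rho=j\lambda+m\Delta+7L$, we have
\[
d_{H'}(s,y)\le\rho,\qquad d_H(s,y)>j\lambda+(m+1)\Delta-7L\ge\rho+\Delta/2.
\]
Moreover $\rho+\Delta/2\le\frac54D+2\Delta\le2D\le2L_{i+2}$. The square root belonging to $y$ in $\Psi_i$ therefore falls by at least
\[
\sqrt{\rho+\Delta/2}-\sqrt\rho\ \ge\ \frac{\Delta/2}{2\sqrt{2D}}\ \ge\ \frac{\eps\sqrt{NL}}{50}.
\]
By Lemmas~\ref{lem:overlap} and~\ref{lem:light}, there are at least $h_{m+1}b_i/16$ such nodes $y$. So $\Psi_i$ falls by at least
\[
\frac1{8^i\sqrt L}\cdot\frac{h_m\,8^i\kappa L}{16\sqrt N}\cdot\frac{\eps\sqrt{NL}}{50}=\frac{\kappa\eps}{800}\,h_mL\ge h_mL.
\]
This contradicts stability.
\end{proof}

\begin{theorem}\label{thm:small}
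For $0<\eps\le1$, Algorithm~\ref{alg:main} returns a strong $\eps$-preserver with $O(n/\eps)$ edges.
\end{theorem}
\begin{proof}
When threshold $\theta$ has been processed, the current graph is stable in $G_\theta$. It is contained in $H_\theta$ for the final graph $H$, so Lemma~\ref{lem:source} gives the approximation. Each addition lowers $U$ by at least the number of edges added, so \eqref{eq:budget} gives the size.
\end{proof}

\begin{remark}
Such a preserver can be found in deterministic polynomial time. The inner loop may stop as soon as the conclusion of Lemma~\ref{lem:source} holds. While it fails, test the conclusion of Lemma~\ref{lem:light} at the levels with $L_i<n$. If some level fails, the proof for the lowest such level constructs a profitable set. If none fails, the proof of Lemma~\ref{lem:source} constructs one. These steps need only all-pairs hop distances, and there are at most $|E|$ additions.
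\end{remark}

\subsection{Preservers Close to a Tree}
For large $\eps$, we apply Theorem~\ref{thm:small} after contracting pieces of a minimum spanning tree.

\begin{theorem}\label{thm:large}
For every $\eps>0$, every network and source have a strong $\eps$-preserver of excess $O(n/\eps)$.
\end{theorem}
\begin{proof}
For $\eps<4$, use Theorem~\ref{thm:small} with parameter $\min\{\eps,1\}$. Otherwise let $a=\lfloor(1+\eps)/5\rfloor\ge1$. Root a minimum spanning tree $T$ at $s$. Let $\beta(v)$ be the largest weight on the tree path to $v$, with $\beta(s)=0$. Then $\beta(v)\le\theta$ whenever $v$ is reachable from $s$ in $G_\theta$.

Choose a residue modulo $a$ that is the depth of at most $n/a$ nodes. Call these nodes, and $s$, \emph{centers}. Assign each node to the nearest center among its ancestors, itself included. That center is at most $a-1$ tree edges away.

Form a network $G^*$ on the $n^*\le1+n/a$ centers. Each edge $uv$ of $G$ whose ends have different centers gives an edge between those centers, with weight $\max\{w_{uv},\beta(u),\beta(v)\}$. Among parallel edges keep one of least weight. Theorem~\ref{thm:small} gives a strong $1$-preserver $H^*$ of $G^*$ with $O(n^*)$ edges, and it has none if $n^*=1$. So it has $O(n/a)=O(n/\eps)$ edges. Let $H$ be $T$ together with the edges of $G$ that gave rise to $H^*$.

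Let $d=d_{G_\theta}(s,t)$ be finite and positive. Every node of a geodesic to $t$ in $G_\theta$ has $\beta\le\theta$. So the center of $t$ is within $d$ hops of $s$ in $G^*_\theta$, and within $2d$ hops in $H^*_\theta$. Each edge of $H^*_\theta$ expands to a walk of at most $2a-1$ edges of $H_\theta$ between its centers. The tree path from the center of $t$ to $t$ is also in $H_\theta$. Hence
\[
d_{H_\theta}(s,t)\le2d(2a-1)+a-1\le5ad\le(1+\eps)d.\qedhere
\]
\end{proof}

\section{Stride Networks: Matching Lower Bounds}
We now build networks in which many arithmetic progressions are optimal paths. A progression with a longer stride needs fewer hops to cover a given interval, but its edges are heavier.

\subsection{Construction}
\begin{definition}
Let $q,L\ge1$ be integers and $k=qL$. The graph $\Gamma(q,L)$ is defined as follows.
\begin{enumerate}
\item For $0\le g<q$, \emph{spine $g$} is a path with $2L$ nodes that starts at a source $s_g$.
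\item The \emph{strides} are the integers $\sigma=7k+gL+i$ with $0\le g<q$ and $1\le i\le L$. Such a stride is in \emph{group} $g$. Put $J_\sigma=2L+1-i$, and let $z_\sigma$ be the node of spine $g$ that is $J_\sigma-1$ hops from $s_g$.
\item The \emph{stamps} are the pairs $\tau=(\sigma,r)$ of a stride and an integer $1\le r\le k$, ordered lexicographically. A stamp is in the group of its stride. For each stamp add the path
\[
z_\sigma,\quad r,\quad r+\sigma,\quad r+2\sigma,\quad\dots,\quad r+J_\sigma\sigma,
\]
and mark its edges with $\tau$. The integers that occur are the \emph{core nodes}, and equal integers are the same node. Edges between them are \emph{core edges}.
\end{enumerate}
Put $x_\tau=\sigma J_\sigma+r$ and $a_\tau=\sigma J_\sigma-r$. The \emph{route} $P_\tau$ follows spine $g$ from $s_g$ to $z_\sigma$, and then the edges marked $\tau$ to $x_\tau$. It has $2J_\sigma$ hops.
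\end{definition}

We have $7k<\sigma\le8k$ and $L<J_\sigma\le2L$. A core edge determines $\sigma$ as the difference of its ends and $r$ as their residue, so it has only one stamp. There are $2k$ spine nodes and at most $k+16kL\le17kL$ core nodes. Thus $\Gamma(q,L)$ is connected and has
\begin{equation}\label{eq:count}
\text{at most }19qL^2\text{ nodes and at least }q^2L^3\text{ core edges.}
\end{equation}

\begin{lemma}\label{lem:progress}
Let $\tau=(\sigma,r)$ be in group $g$. A walk from $s_g$ to a core node $x$ that uses no stamp later than $\tau$ has at least $(x+a_\tau)/\sigma$ hops. For $x=x_\tau$ this bound is $2J_\sigma$, and only $P_\tau$ attains it.
\end{lemma}
\begin{proof}
Give each core node $x$ the height $x$. For $0\le j<J_\sigma$, give the node $j$ hops along spine $g$ the height $j\sigma-a_\tau$. These heights are negative, and $z_\sigma$ has height $r-\sigma$. Give all other spine nodes height $0$. This includes every $z_{\sigma'}$ with $\sigma'<\sigma$.

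An allowed core edge changes the height by at most $\sigma$. A spine edge changes it by $\sigma$, $\sigma-r$, or $0$. An edge from $z_{\sigma'}$ to the core, with $\sigma'<\sigma$, changes it by at most $k<\sigma$. An allowed edge from $z_\sigma$ to $r'$ has $r'\le r$ and changes it by $\sigma-r+r'\le\sigma$. The walk rises from $-a_\tau$ to $x$, which proves the bound.

If equality holds, every hop raises the height by $\sigma$. All heights on the walk are then congruent to $r$ modulo $\sigma$, and so are nonzero. A nonzero height belongs to at most one node, so the walk is determined.
\end{proof}

\subsection{One-to-All Paths}
Form a network $\Lambda(L)$ from $\Gamma(1,L)$ by attaching a new leaf $t_\tau$ to $x_\tau$ for every stamp, through an edge marked $\tau$. Give spine edges weight $1$, and give edges with the $j$th stamp weight $4^j$. This network has at most $20L^2$ nodes.

\begin{lemma}\label{lem:forced}
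In $\Lambda(L)$, let $P_\tau^+$ be $P_\tau$ followed by the edge to $t_\tau$. Any other walk from $s_0$ to $t_\tau$ that visits none of the new leaves before its last step costs more than $1+1/(7L)$ times the cost of $P_\tau^+$.
\end{lemma}
\begin{proof}
Let $w$ be the weight of $\tau=(\sigma,r)$, so that $P^+_\tau$ costs $(2J_\sigma+1)w$. The other walk ends with an edge marked $\tau$. If it uses no later stamp, Lemma~\ref{lem:progress} shows that it has at least $2J_\sigma+2$ hops. If it uses a later stamp, its largest weight is at least $4w$, and it has at least $L+2$ hops because it needs $L$ spine edges before it can enter the core. In both cases it costs at least $(2J_\sigma+2)w$. Finally, $2J_\sigma+1\le4L+1<7L$.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge4$ and $0\le\eps\le n/2-2$,
\[
X(n,\eps)=\Theta\bigl(\min\{n^{3/2},\,n/\eps\}\bigr),
\]
with absolute constants and the convention $1/0=\infty$.
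\end{theorem}
\begin{proof}
Proposition~\ref{prop:exact} and Theorem~\ref{thm:large} give the upper bound. For the lower bound, put $\mu=\min\{\sqrt n,1/\eps\}$ and $L=\lfloor\mu/7\rfloor$.

Suppose $L\ge40$. Since $\eps\le1/(7L)$, Lemma~\ref{lem:forced} shows that an $\eps$-preserver of $\Lambda(L)$ contains every route. By \eqref{eq:count}, its excess is at least $L^3-20L^2\ge L^3/2$. Join $\lfloor n/(20L^2)\rfloor\ge n/(40L^2)$ copies as in Remark~\ref{rem:glue}. This gives $X(n,\eps)\ge nL/80=\Omega(n\mu)$.

If $L<40$, then $\mu<280$, and so $\mu(1+\eps)<281$. The floor in Proposition~\ref{prop:cycle} is positive because $\eps\le n/2-2$. Hence $X(n,\eps)=\Omega(n/(1+\eps))=\Omega(n\mu)$.
\end{proof}

\subsection{From One-to-All to All-Pairs}
With many sources there are more routes than nodes, so the routes cannot have private leaves. Instead we tune the weights so that each core node $x_\tau$ prefers its own route.

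\begin{theorem}\label{thm:multi}
For $1\le q\le n$ and $n\ge2$, the worst-case number of edges needed to preserve exactly the bottleneck distances from $q$ sources to all nodes is $\Theta(q^{1/2}n^{3/2})$. For $q=1$, the lower bound holds with all weights within a factor of two of each other.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:exact} gives the upper bound. If $q>n/19$, a complete graph with unit weights gives the lower bound. Otherwise let $L=\lfloor\sqrt{n/(19q)}\rfloor$. By \eqref{eq:count}, it suffices to weight $\Gamma(q,L)$ so that each route is the only optimal path between its ends, and then pad with leaves.

Give a stamp $\tau=(\sigma,r)$ of group $g$ the weight
\[
w_\tau=8^g\sigma/\sqrt{a_\tau},
\]
and give spine edges the least of these weights. The quantity $\sigma^2/a_\tau=\sigma/(J_\sigma-r/\sigma)$ lies between $7k/(2L)$ and $8k/L$. So weights in one group differ by a factor less than two, and each weight in a later group is more than four times any of them. For consecutive strides of one group,
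\begin{equation}\label{eq:gap}
\sigma J_\sigma-(\sigma+1)J_{\sigma+1}=\sigma-J_\sigma+1>5k.
\end{equation}
Thus $a_\tau$ strictly decreases within a group, and $w_\tau$ strictly increases over all stamps.

Fix $\tau=(\sigma,r)$ in group $g$. Write $x=x_\tau$, $a=a_\tau$, $J=J_\sigma$, and $y=\sigma J$. Let $f(t)=\sqrt t+1/\sqrt t$. This function satisfies $f(t)=f(1/t)$ and strictly increases for $t\ge1$. The route $P_\tau$ costs
\[
2Jw_\tau=8^g(x+a)/\sqrt a=8^g\sqrt x\,f(x/a).
\]
Let $Q\ne P_\tau$ be a path from $s_g$ to $x$, with latest stamp $\tau'=(\sigma',r')$, and write $a'=a_{\tau'}$. The path leaves spine $g$ by an edge of group $g$ after at least $L$ hops. So $\tau'$ is in group $g$ or a later group. In the latter case $Q$ costs more than $4Lw_\tau\ge2Jw_\tau$. In the former case Lemma~\ref{lem:progress}, applied to $\tau'$, shows that $Q$ costs at least $8^g\sqrt x\,f(x/a')$. There are three possibilities.
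\begin{enumerate}
\item If $\tau'>\tau$, then $a'<a<x$, so $f(x/a')>f(x/a)$.
\item If $\sigma'<\sigma$, then \eqref{eq:gap} gives $a'>y+4k$. Since $y>5k$, we get $aa'>(y-k)(y+4k)>(y+k)^2\ge x^2$. Hence $a'/x>x/a>1$, and again $f(x/a')>f(x/a)$.
\item If $\sigma'=\sigma$ and $r'\le r$, then Lemma~\ref{lem:progress}, applied to $\tau$, shows that $Q$ has at least $2J+1$ hops. Also $w_{\tau'}/w_\tau=\sqrt{a/a'}\ge a/a'>1-k/y>1-1/(7J)$. Hence $(2J+1)w_{\tau'}>2Jw_\tau$.
\end{enumerate}
In every case $Q$ costs more than $P_\tau$.
\end{proof}

\section{Limits on Memory and Labels}
A large preserver might still have a short description. The next result rules this out in the worst case. A \emph{representation} is a bit string from which a fixed deterministic procedure, given $t$ and no access to the network, outputs a simple path from the source to $t$.

\begin{theorem}\label{thm:bits}
Let $n\ge49$ and $0\le\eps\le1/7$. Representing paths of cost at most $(1+\eps)d_B(s,t;G)$ from one source $s$ to all nodes $t$ takes $\Omega(\min\{n^{3/2},n/\eps\})$ bits for some $n$-node network. This is tight within a factor $O(\log n)$.
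\end{theorem}
\begin{proof}
Take $L=\lfloor\min\{\sqrt n,1/\eps\}/7\rfloor\ge1$. Replace each core node of $\Lambda(L)$ by two copies. For each stamp $\tau$, choose one copy of each core node on $P_\tau$, and run the edges marked $\tau$ through the chosen copies. Attach unused copies to the source as leaves. There are at least $2^{L^3}$ ways to choose, all on the same set of at most $37L^2\le n$ nodes.

A simple path from $s_0$ to $t_\tau$ projects to a walk of the same cost in $\Lambda(L)$, of the kind covered by Lemma~\ref{lem:forced}. Each edge of $\Lambda(L)$ has only one preimage. So the only acceptable output for $t_\tau$ is the chosen copy of $P^+_\tau$, and the outputs determine all the choices. Joining $\lfloor n/(37L^2)\rfloor$ such networks, with independent choices, gives $2^{\Omega(nL)}$ networks that need distinct representations.

For the upper bound, store a smallest $\eps$-preserver $H$ and the ranks of its weights. For each $t$, also store the rank of a threshold attaining \eqref{eq:threshold} in $H$. Breadth-first search then recovers the path.
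\end{proof}

Now consider the number $W$ of distinct weights. The one-to-all algorithm of \cite{Marla2019} keeps at most $W$ labels per node, each with one predecessor. Likewise, one breadth-first search tree per threshold gives an exact preserver with at most $W(n-1)$ edges. Every edge on an output path needs a label of its own, so the following shows that no pruning rule improves even the leading constant.

\begin{proposition}\label{prop:W}
For each fixed $W\ge2$, there are arbitrarily large networks with $W$ distinct weights in which every $0$-preserver for some source has at least $(W-o(1))n$ edges.
\end{proposition}
\begin{proof}
Let $M$ be a power of two. Start with a source $s$ and the points of $\{0,\dots,M-1\}^W$. For $i=1,\dots,W$, add the following as \emph{stage $i$}:
\begin{enumerate}
\item all grid edges in direction $i$, and a new leaf at each point with $x_i=M-1$;
\item a tree $T_i$ on the dyadic subcubes of the face $x_i=0$, in which the cubes of side $1$ are the grid points themselves, and a cube of side $2^j<M$ is joined to its parent by a path of $2^j$ edges;
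\item a \emph{stem}, which is a path of $3M(W+1-i)$ edges from $s$ to the root of $T_i$.
\end{enumerate}
Each tree has $O(M^{W-1}\log M)$ nodes, so $n=(1+o(1))M^W$. Give the edges of stage $i$ weight $n^i$. The grid points of $T_i$ have depth $M-1$. If the smallest dyadic cube containing two of them has side $2^l>1$, their tree distance is $2(2^l-1)$. This exceeds their difference in any coordinate.

By the choice of weights, an optimal path to a new leaf of stage $i$ is a geodesic in the union of the first $i$ stages. One candidate follows stem $i$, descends $T_i$, crosses the grid in direction $i$, and enters the leaf. It has $2M-1$ hops after the stem. Earlier stems are longer by at least $3M$, so every geodesic begins with stem $i$ and descends $T_i$ to a point with $x_i=0$.

The geodesic then moves between grid points along grid edges and tree paths. Raising $x_i$ to $M-1$ in this way takes at least $M-1$ hops, with equality only along a straight line in direction $i$. The candidate is therefore the only optimal path. So all $WM^{W-1}(M-1)$ grid edges are needed.
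\end{proof}

\section{Conclusion}
We have measured how far short and wide paths in undirected networks are from forming a tree. Exact paths from one source can need on the order of $n^{3/2}$ edges, and no choice of data structure brings their description below that many bits. Any fixed tolerance reduces the number of edges to $O(n)$, whatever the weights. The worst-case excess falls as $n/\eps$ from $\eps=n^{-1/2}$ until $\eps$ is of order $n$. The Appendix shows that the linear bound depends on the edges being undirected.

We have not optimized the constants, and the one in Theorem~\ref{thm:small} is very large. The trade-off for approximate paths remains open when the weights have polynomial range, and when there are several sources. The exact worst case for directed networks is also open.

\section*{Appendix: Directed Networks}
\setcounter{proposition}{0}
\renewcommand{\theproposition}{A.\arabic{proposition}}
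Cost and bottleneck distance are defined in the same way for directed paths. The following example orders the lines of a grid by slope, as in \cite{BodwinHT2022}, and gives each slope its own path from the source.

\begin{proposition}
For every integer $\alpha\ge1$, there are arbitrarily large weighted acyclic digraphs in which keeping all bottleneck distances from one source within a factor $\alpha$ takes $\Omega(n\log n/\log(4\alpha))$ arcs.
\end{proposition}
\begin{proof}
Let $M=(4\alpha)^K$ with $K\ge1$, and take a source $s$ and the points of $\{1,\dots,M\}^2$. For $1\le i\le K$, put $a_i=(4\alpha)^{i-1}$ and $D_i=M/a_i$. Join $s$ to a new node $z_i$ by a directed path of $D_i$ arcs of weight $1$.

Each nonempty line $\{(x,y):y-a_ix=c\}$ gets the stamp $(i,c)$, and stamps are ordered lexicographically. For each line, add a directed path that starts at $z_i$, visits the points of the line in increasing order of $x$, and ends at a new leaf. Its arcs have weight $(\alpha n)^j$ if its stamp is the $j$th. There are at most $2Ma_i$ lines of slope $a_i$, so $n\le3M^2$. A line of slope $a_i$ has at most $D_i$ points. The route from $s$ through $z_i$ along it to its leaf thus has at most $2D_i+1$ arcs.

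Consider a path to the leaf of $(i,c)$ that costs at most $\alpha$ times this route. By the choice of weights, its latest stamp is $(i,c)$. It cannot enter the grid from $z_{i'}$ with $i'<i$, because $D_{i'}\ge4\alpha D_i>\alpha(2D_i+1)$. So it enters from $z_i$, at a point with $y-a_ix\le c$. Arcs of slope $a_i$ preserve $y-a_ix$, and arcs of smaller slope decrease it. The path leaves the grid at the value $c$, so it is the route itself.

Every grid arc is therefore needed. There are $\sum_{i=1}^K(M-1)(M-a_i)\ge KM^2/2\ge Kn/6$ of them, and $K=\Omega(\log n/\log(4\alpha))$.
\end{proof}

\end{document}
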